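# What Fine-Grained Causal Sparsity Measures When Variables Are Learned: Hyperfiniteness and Codebook Size in Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained causal dynamics models split the state-action space into subgroups and fit a sparse causal graph to each. One may hope that the same sparsity also selects the right variables when these must be learned from observations. We examine this hope for deterministic dynamics, with models that predict exactly, smooth invertible encoders of unrestricted distortion, and a penalty on state-to-state edges. First, for piecewise Lipschitz dynamics, a codebook of fixed size (exponential in the dimension) lets an encoder arbitrarily close to *any* prescribed map reproduce the true local graphs on all but an arbitrarily small fraction of the data. Second, suppose that actions are finite, states have a density, and the dynamics is almost everywhere smooth and locally invertible. The supremal fraction of transitions that can be made interaction-free with piecewise affine predictors then equals the *hyperfinite mass* of the transition graph, a quantity that does not refer to variables at all. Two codes suffice to approach it near any prescribed map. The mass is one for deterministic policies, for linear systems, and for feed-forward systems that are affine in each variable's own past. In these cases, any genuine interaction makes the true variables strictly suboptimal. Third, for free motion on a torus under uniform continuous actions, $K$ codes allow a self-predicting learned variable to absorb $\Theta(\log K)$ true variables, and no more.

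## 1. Introduction

Objects in the world interact only occasionally. Local causal models use this fact to generalize to unseen states (Pitis et al., 2020; 2022). Fine-Grained Causal Dynamics Learning (FCDL; Hwang et al., 2024) turns it into a learning objective. It quantizes the state-action space into $K$ subgroups and penalizes the expected size of the causal graph used for prediction. Under assumptions, Hwang et al. show that the optimal solution recovers the contexts and their graphs once $K$ is large enough.

That guarantee requires the state variables to be given, whereas an agent usually receives observations that mix them. Hwang et al. leave the extraction of variables as a separate problem. The natural next step is to optimize the encoder with the same objective, and so to *define* the variables as the coordinates that interact least. This idea also motivates modular world models (Goyal et al., 2021), and there is evidence for it. Sparsity of a global graph identifies latent variables under independent noise (Lachapelle et al., 2026). Local graphs identify more system parameters than global ones when states are observed (Baumgartner et al., 2026).

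We ask what the fine-grained objective measures when the state variables themselves are learned and the dynamics is deterministic, as in many physics simulators. The usual counterexamples to identifiability are symmetries of a particular system, or maps that preserve a distribution but destroy its sparse structure. Neither tells us whether exact prediction together with local sparsity is enough. We show that it often is not, and identify two causes. The codebook can carry the information that a wrong representation needs. In addition, interactions can be absorbed into the encoder on any set of transitions that breaks up into finite pieces.

Our contributions are as follows. All concern exact predictors that may read the action, arbitrary measurable subgroups, and smooth invertible encoders with no bound on distortion.

- For every piecewise Lipschitz system and every data distribution, a fixed number of codes suffices for encoders near any prescribed map to come arbitrarily close to the true score (Thm. 1).
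- For finite actions, a state density, and locally invertible piecewise smooth dynamics, we determine exactly how much of the data can be made interaction-free with piecewise affine predictors (Thm. 2). We compute this quantity for several broad classes, in which two codes erase every interaction on almost all of the data (Sec. 4).
- For free motion under uniform continuous actions, we show that a small codebook does limit entanglement, and determine the limit up to a constant factor (Thm. 3).

## 2. Preliminaries

### 2.1. Background

**Dynamics and contexts.** The state is $s\in\mathbb R^N$ with $N\ge2$, and the action $a$ lies in a measurable space $\mathcal A$. The pair $(s,a)$ has law $P$, and the next state is $s'=F(s,a)$. We also write $F_a(s)$, and call $(s,a)$ a *transition*.

Measurable contexts $\mathcal D_1,\dots,\mathcal D_H$ partition the transitions. On $\mathcal D_m$ we have $F=F^m$, where $F^m_j$ depends on the state only through a nonempty parent set $Pa_m(j)\subseteq[N]$. These sets form the *local causal graph* (LCG) $\mathcal G_m$, of size $|\mathcal G_m|=\sum_j|Pa_m(j)|$.

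**Observations.** The learner sees $\omega(s)$, where $\omega$ is an unknown smooth embedding. We identify an encoder with its composition with $\omega$. Thus an *encoder* is a smooth diffeomorphism $h:\mathbb R^N\to\mathbb R^N$, and the learned state is $\hat s=h(s)$. Every such encoder reconstructs the observation perfectly. It is *disentangled* if each $h_j$ is a function of a single true variable.

For a measurable map $g:\mathbb R^N\to\mathbb R^N$, we say that $h$ is *$\varepsilon$-close to $g$* if
$$P\big(\|h(s)-g(s)\|>\varepsilon\big)\le\varepsilon .$$

### 2.2. Related Work

**Identifiability of latent dynamics.** Lachapelle et al. (2026) identify latent variables from sparse global graphs, assuming conditionally independent noise of full support. Baumgartner et al. (2026) extend this approach to local graphs for the parameters of a deterministic system with observed states. Other recent guarantees use linear Gaussian dynamics (Zhang et al., 2026) or sufficiently diverse action effects (Liu et al., 2026). Our results are consistent with these. They concern learned states, deterministic transitions, and state-dependent graphs.

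**Non-identifiability.** The classical impossibility results concern i.i.d. data (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). For known mechanisms, Ahuja et al. (2022) describe the ambiguity through equivariances. Trenta et al. (2026) point out that sparse equation discovery with an autoencoder need not recover the variables, and Kvalheim & Sontag (2025) study when dynamics can be autoencoded. We are not aware of earlier results that characterize the value of a local sparsity objective over all encoders.

**Borrowed ideas.** Conjugating a system on most of its space by means of towers goes back to Rokhlin's lemma (see Halmos, 1956), and in the smooth setting to Anosov & Katok (1970). We use the theory of hyperfinite relations (Connes et al., 1981; Dougherty et al., 1994), the formulation of hyperfiniteness by deleting few edges (see Elek, 2012), and an edge count from the theory of cost (Gaboriau, 2000). Sending an index modulo $n$ to a receiver who knows it approximately is the binning idea of Slepian & Wolf (1973). Jethani et al. (2021) observed that a learned mask can leak information to a predictor.

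## 3. Fine-Grained Causal Sparsity with Learned Variables

We first extend the score to learned variables (Sec. 3.1). We then show that a bounded codebook makes it insensitive to the encoder (Sec. 3.2), determine what two codes achieve with finite actions (Sec. 3.3), and examine what a small codebook rules out (Sec. 3.4). All proofs are in Appendix B.

### 3.1. Score for Encoder, Decomposition and Graphs

**Definition 1.** A *model with $K$ codes* consists of an encoder $h$, a measurable partition $\{\mathcal E_z\}_{z=1}^K$ of the transitions, graphs $\hat{\mathcal G}_z$ with parent sets $\widehat{Pa}_z(j)\subseteq[N]$, and measurable predictors $\phi_{z,j}$. It is *exact* if, for all $z$ and $j$,
$$
h_j(s')=\phi_{z,j}\big(h(s)_{\widehat{Pa}_z(j)},\,a\big)\qquad\text{for $P$-almost every }(s,a)\in\mathcal E_z .
$$
Its *cost* is $\sum_zP(\mathcal E_z)\,|\hat{\mathcal G}_z|$. A subgroup is *interaction-free* if every variable has at most one parent in it.

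An exact model has no prediction or reconstruction error. For any loss that vanishes on exact predictions and any sparsity weight $\lambda>0$, its FCDL objective is therefore $\lambda$ times its cost. The true model is exact, with cost $C^*=\sum_mP(\mathcal D_m)|\mathcal G_m|$.

As in the theory of Hwang et al. (2024), subgroups are arbitrary. We do not count edges from the action. For finite $\mathcal A$, such edges can all be removed by recording the action in the code, which multiplies $K$ by $|\mathcal A|$.

### 3.2. Scrambling with a Bounded Codebook

**Assumption 1.** For every context $m$ and action $a$, the map $F^m(\cdot,a)$ is $L$-Lipschitz on $\mathbb R^N$ in the sup norm.

**Theorem 1 (Scrambling).** *Under Assumption 1, let $K_0=H(\lceil L\rceil+1)^N+1$. For every measurable $g:\mathbb R^N\to\mathbb R^N$ and every $\varepsilon>0$, there is an exact model with $K_0$ codes such that*

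*(i) its encoder is $\varepsilon$-close to $g$;*

*(ii) with probability at least $1-\varepsilon$, the graph that it uses is the true LCG.*

*In particular, its cost is at most $C^*+\varepsilon N^2$.*

The size $K_0$ depends on neither $\varepsilon$ nor $g$, and no assumption is made on $P$. The actions may be continuous and explore fully. The map $g$ may be a rotation, or may shuffle the state space arbitrarily.

The construction cuts the state space into small cubes and moves them so that each learned coordinate reveals which cube the state came from. A predictor then knows the next cube up to a bounded ambiguity, and the code resolves that ambiguity.

**Discussion on other penalties.** On the event in (ii), the encoder is a translation composed with one fixed scaling, near both $s$ and $s'$. The learned state Jacobian there equals the true one wherever the latter exists. Bounded sample-specific penalties on this Jacobian are therefore matched too. The same goes for an added regularizer that is continuous under convergence in probability. Whichever map $g$ it favors, some exact model has nearly that value of the regularizer and nearly the true cost.

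### 3.3. Two Codes and the Hyperfinite Mass

Thm. 1 shows that the true variables cannot win by a margin. With finite actions they can lose, and two codes are enough.

**Assumption 2.** The action set is finite, and the law $\mu$ of $s$ has a density. Each $F_a$ is a smooth local diffeomorphism on an open set $O_a$ of full Lebesgue measure.

The *transition graph* has vertex set $\mathbb R^N$ and one edge joining $s$ to $F_a(s)$ for each transition $(s,a)$ with $s\in O_a$.

**Definition 2.** The *hyperfinite mass* is
$$
\alpha=\sup\big\{P(E): E\text{ is a Borel set of edges whose connected components are all finite}\big\}.
$$

This number depends only on which states lead to which, and on the weights given by $P$. It does not involve the variables or their causal graphs.

We call a one-parent predictor *piecewise affine* if, for each action, it is affine on each of finitely many intervals that partition the line. ReLU networks have this property.

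**Theorem 2 (Interaction-free mass).** *Under Assumption 2:*

*(i) For every measurable $g$ and every $\varepsilon>0$, there is an exact model with two codes whose encoder is $\varepsilon$-close to $g$. Its first subgroup has probability at least $\alpha-\varepsilon$, has only self-loops, and has continuous piecewise affine predictors.*

*(ii) In every exact model, with any number of codes, the interaction-free subgroups with piecewise affine predictors have total probability at most $\alpha$.*

Thus, for such predictors, the infimal rate of interaction is exactly $1-\alpha$, and it is approached near every representation. Part (ii) also applies to the true model when its interaction-free mechanisms are piecewise affine. In that case, arbitrarily wrong encoders with two codes interact at most $\varepsilon$ more often than the true variables do, under any policy.

For the edge count, let $\gamma=\mathbb E\|\partial_sF\|_0-N$, where $\|\cdot\|_0$ counts nonzero entries. This is the expected number of true dependencies beyond one per variable.

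**Corollary 1 (The true variables can be strictly suboptimal).** *Under Assumption 2:*

*(i) Every exact model with a disentangled encoder has cost at least $N+\gamma$, for any number of codes.*

*(ii) For every $g$ and $\varepsilon>0$, some exact two-code model with an encoder $\varepsilon$-close to $g$ has cost at most $N+(1-\alpha+\varepsilon)(N^2-N)$.*

*(iii) Every exact model whose interaction-free subgroups have piecewise affine predictors has cost at least $N+1-\alpha$.*

*In particular, if $(1-\alpha)(N^2-N)<\gamma$, then two-code models near any prescribed map strictly beat all disentangled exact models.*

The next result makes $\alpha$ computable. Let $p_\to$ be the best probability of guessing $a$ from $s$. Let $p_\leftarrow$ be the best probability of guessing $(s,a)$ from $s'$.

**Proposition 1.** *Under Assumption 2:*

*(i) $\alpha\ge\max(p_\to,p_\leftarrow)$.*

*(ii) Suppose that some Borel set of edges of probability one contains no cycle, where loops and parallel edges count as cycles. Then $\alpha\le p_\to+p_\leftarrow$.*

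*(iii) Let $\Gamma$ be a countable amenable group of Borel bijections of $\mathbb R^N$ that preserve Lebesgue null sets. If $s'\in\Gamma s$ almost surely, then $\alpha=1$.*

For acyclic transition graphs, the interaction-free mass is therefore, within a factor of two, the accuracy with which a transition can be guessed from one of its two frames.

### 3.4. Codebook Size

When variables are given, the identification result of Hwang et al. (2024) holds for every $K\ge H$. When they are learned, the size of the codebook matters. We quantify this for *free motion*, in which $s$ and $a$ are independent and uniform on $[0,1)^N$ and
$$s'=s+a \bmod 1 .$$
The true model has one code and only self-loops.

**Theorem 3 (Entanglement capacity of a codebook).** *Consider free motion, and let $T\subseteq[N]$ have size $d$.*

*(i) Take an exact model with $K$ codes and a learned variable $\hat s_j$. Suppose that, with probability at least $0.9$, the subgroup in use gives $\hat s_j$ no parent other than itself. Suppose also that some measurable function of $\hat s_j$ equals the vector of leading bits $(\lfloor2s_l\rfloor)_{l\in T}$ with probability at least $0.9$. Then*
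$$
K\ \ge\ \frac1{125}\Big(\frac{3\sqrt3}{4}\Big)^{d}\ \ge\ \frac{1.29^{\,d}}{125}.
$$

*(ii) For every $\varepsilon>0$, there is an exact model with $2^d+1$ codes such that, with probability at least $1-\varepsilon$, the graph in use has only self-loops and every learned variable determines these leading bits and all of $s_T$ to within $\varepsilon$.*

Absorbing even one bit of each of $d$ variables thus requires exponentially many codes, while $2^d+1$ codes allow any precision. Part (ii) is the analogue of Thm. 1 for this system. Part (i) shows that exponential growth in the dimension cannot be avoided here. It also gives a reason to quantize: a small codebook limits entanglement for every encoder, however distorted.

## 4. Examples

Assumption 2 is in force throughout this section. Whenever $\alpha=1$, Cor. 1 gives two-code models of cost arbitrarily close to $N$ near every representation. If also $\gamma>0$, the true variables are strictly suboptimal.

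**Passive data and deterministic policies.** Here $p_\to=1$, so $\alpha=1$, however strongly the variables interact. If the policy takes a greedy action with probability at least $1-\varepsilon_0$, then $\alpha\ge1-\varepsilon_0$. The true variables then lose whenever $\varepsilon_0(N^2-N)<\gamma$, even if the data cover every state and action.

**Linear systems.** Let $F_a(s)=As+b_a$ with $A$ invertible. These maps lie in the solvable group of maps $s\mapsto A^ks+b$. Solvable groups are amenable, so $\alpha=1$ under every policy, including uniform exploration.

**Feed-forward systems.** Suppose that, for one ordering of the variables shared by all contexts,
$$
F^m_j(s,a)=u^m_j(s_1,\dots,s_{j-1},a)\,s_j+f^m_j(s_1,\dots,s_{j-1},a),
$$
where $u^m_j\neq0$ and $f^m_j$ are Borel functions that may be nonlinear. Bijections of this form preserve null sets by Fubini's theorem, and they form a group.

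This group is solvable. To see this, filter it by the subgroups that fix the first $j$ coordinates. Each successive quotient is a group of functions with values in the affine group of the line, which is solvable. Hence $\alpha=1$ under every policy.

As a concrete case, let a magnet move by $s_1'=s_1+a$. Let a ball move by $s_2'=s_2+\tfrac12(s_1-s_2)$ when $|s_1-s_2|<1$, and stay still otherwise. The true cost is $2+P(|s_1-s_2|<1)$. A two-code model achieves $2+\varepsilon$, and it reports that the magnet almost never affects the ball.

**A system with small mass.** Let the actions be free generators of a free subgroup of $SL_2(\mathbb Z)$, acting modulo $1$ on the unit square. Take states and actions independent and uniform. Then $\alpha=1/|\mathcal A|$ (Appendix B.5). Thus the upper bound in Thm. 2 can be far below one.

## 5. Discussions and Future Works

**What is ruled out.** Thm. 1 rules out any guarantee that a nearly optimal score implies nearly correct variables, once $K\ge K_0$. It does not say that exact minimizers must be entangled. The stronger conclusion, that the true variables are not minimizers, is proved under the condition in Cor. 1.

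**What may restore identifiability.** Our encoders become highly distorted as $\varepsilon\to0$. The results do not exclude identification under a bound on distortion, under independent transition noise, or with a penalty on edges from continuous actions. They also do not affect methods that obtain the variables by another principle before learning LCGs. They concern the objective, and we make no claim about which solutions gradient descent finds.

**Open questions.** Thm. 2 determines the rate of interaction exactly, but Cor. 1 only brackets the optimal edge count when $\alpha<1$. Part (ii) of Thm. 2 uses piecewise affine predictors, and Thm. 3 treats free motion only. Extending Thm. 3 to variables with several parents would give a principled upper limit on the codebook size.

## 6. Conclusion

We studied the fine-grained causal objective for deterministic systems whose variables are learned by an unrestricted smooth invertible encoder. For piecewise Lipschitz dynamics, a bounded codebook lets every representation be approximated at nearly the true score. With finite actions and piecewise affine predictors, under Assumption 2, the achievable interaction-free mass is the hyperfinite mass of the transition graph. For free motion under continuous exploration, entanglement is limited by the number of bits in the code. In these settings, a sparse local graph over learned variables is not by itself evidence that the variables, or the missing interactions, are real.

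## A. Appendix for Preliminaries

We use the following published results.

**Fact 1 (Disc theorem; Palais, 1960; Hirsch, 1976, Ch. 8).** Let $M$ be a connected oriented $N$-manifold without boundary. Any two orientation-preserving smooth embeddings of the closed $N$-ball into $M$ differ by a compactly supported diffeomorphism of $M$.

A Borel equivalence relation is *hyperfinite* if it is an increasing union of Borel equivalence relations with finite classes.

**Fact 2 (Connes et al., 1981).** Let a countable amenable group act on $\mathbb R^N$ by Borel bijections that preserve Lebesgue null sets. Its orbit relation is hyperfinite on an invariant Borel set of full measure.

**Fact 3 (Dougherty et al., 1994, Secs. 5 and 8).** Let $\Phi:\mathbb R^N\to\mathbb R^N$ be Borel and countable-to-one. The relation "$\Phi^k(s)=\Phi^l(t)$ for some $k,l\ge0$" is hyperfinite.

**Fact 4 (Sharp Young inequality; Beckner, 1975).** With $\theta=4/(3\sqrt3)$, functions on $\mathbb R^d$ satisfy
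$$\|f*g\|_2^2\le\theta^d\,\|f\|_{4/3}^2\,\|g\|_{4/3}^2 .$$

The same bound holds on $\mathbb R^d\times(\mathbb R/\mathbb Z)^{N-d}$. To see this, use Minkowski's integral inequality, apply Fact 4 in the first factor, and apply the ordinary Young inequality in the second.

## B. Appendix for Theoretical Analysis

### B.1. Two Lemmas

A *disc* is the image of the closed unit ball under a smooth embedding into $\mathbb R^N$.

**Lemma 1 (Placement).** *Let $\Delta_1,\dots,\Delta_p$ be disjoint discs, let $\chi_i:\Delta_i\to\mathbb R^N$ be smooth embeddings, and let $y_i\in\mathbb R^N$ and $\eta>0$. Put $R_i=I$ if $\chi_i$ preserves orientation, and $R_i=\mathrm{diag}(-1,1,\dots,1)$ otherwise. There are an encoder $h$, a number $r>0$, and points $c_i$ such that*

*(a) $h=c_i+rR_i\chi_i$ on $\Delta_i$;*

*(b) $\|h-y_i\|\le\eta$ on $\Delta_i$;*

*(c) for each $j$, the compact intervals $h_j(\Delta_1),\dots,h_j(\Delta_p)$ are pairwise disjoint.*

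*Proof.* Choose $c_i$ within $\eta/2$ of $y_i$ so that, for each $j$, the $j$-th coordinates of $c_1,\dots,c_p$ are distinct. For small $r$, the maps $k_i=c_i+rR_i\chi_i$ satisfy (b) and (c). They preserve orientation and have disjoint images.

We extend them by induction, starting from the identity. Suppose that an orientation-preserving diffeomorphism $h$ agrees with $k_l$ on $\Delta_l$ for all $l<i$. The open set $M=\mathbb R^N\setminus\bigcup_{l<i}k_l(\Delta_l)$ is connected, because $N\ge2$. Both $h|_{\Delta_i}$ and $k_i$ are orientation-preserving embeddings into $M$. Fact 1 gives a compactly supported diffeomorphism of $M$ that takes the first to the second. Extend it by the identity and compose it with $h$. ∎

Property (c) says that, on these discs, any single learned variable reveals which disc contains the state.

**Lemma 2.** *Under Assumption 2, let $\mathcal R$ be a Borel equivalence relation on $\mathbb R^N$ that is hyperfinite on an invariant set of full Lebesgue measure. Then $P\big((s,s')\in\mathcal R\big)\le\alpha$.*

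*Proof.* On the invariant set, write $\mathcal R$ as an increasing union of relations $\mathcal R_n$ with finite classes. The edges with $(s,s')\in\mathcal R_n$ have finite components, so their probability is at most $\alpha$. Since $\mu$ has a density, these probabilities increase to $P((s,s')\in\mathcal R)$. ∎

In the constructions below, we fix a continuous $\tilde g$ with $P(\tilde g(s)\ne g(s))\le\varepsilon/3$. It exists by the theorems of Lusin and Tietze. Any leftover transitions go into one subgroup with the complete graph and the predictor $h\circ F_a\circ h^{-1}$. The model is exact on that subgroup.

### B.2. Proof of Thm. 1

**The encoder.** Choose a bounded box that contains both $s$ and $s'$ with probability at least $1-\varepsilon/3$. Choose $\delta>0$ so that $\tilde g$ varies by at most $\varepsilon/3$ on every cube of side $\delta$ that meets the box.

Take a grid of mesh $\delta$, shifted so that $s$ and $s'$ almost surely avoid its hyperplanes. This is possible because each coordinate has only countably many atoms. Let $\iota(x)\in\mathbb Z^N$ be the index of the grid cube containing $x$.

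In the interior of each grid cube $Q$ that meets the box, choose a disc $\Delta_Q$. Using $\ell^{2k}$-balls with large $k$, we can make the discs so large that the event
$$
\mathcal O=\Big\{s,s'\in\textstyle\bigcup_Q\operatorname{int}\Delta_Q\Big\}
$$
has probability at least $1-2\varepsilon/3$.

Let $x_Q$ be the center of $Q$. Apply Lemma 1 with $\chi_Q=\mathrm{id}$, $y_Q=\tilde g(x_Q)$ and $\eta=\varepsilon/3$. Then $h(x)=c_Q+rx$ on $\Delta_Q$, and $\|h-\tilde g\|\le2\varepsilon/3$ there. Hence $h$ is $\varepsilon$-close to $g$.

**The subgroups.** Put $n=\lceil L\rceil+1$. For $m\in[H]$ and $k\in(\mathbb Z/n\mathbb Z)^N$, define
$$
\mathcal E_{m,k}=\mathcal D_m\cap\mathcal O\cap\{\iota(s')\equiv k\bmod n\},
$$
and give this subgroup the graph $\mathcal G_m$. Together with the leftover subgroup $\mathcal O^c$, this uses $K_0$ codes and proves (ii).

**Exactness.** Let $(s,a)\in\mathcal E_{m,k}$, with $s\in\Delta_Q$ and $s'\in\Delta_{Q'}$. By Assumption 1,
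$$
\|s'-F^m(x_Q,a)\|_\infty\le L\delta/2 .
$$
So each coordinate of $\iota(s')$ lies among $n$ consecutive integers, which are measurable functions of $(Q,a,m)$. The residue $k$ selects one of them. Thus $Q'$ is a measurable function of $(Q,a,m,k)$.

The predictor for variable $j$ proceeds as follows.

1. It reads $Q$ from any one of its parents, using Lemma 1(c) and $Pa_m(j)\neq\emptyset$.
2. It recovers $s_l=(\hat s_l-c_{Q,l})/r$ for every $l\in Pa_m(j)$.
3. It computes $Q'$ as above, and $s'_j=F^m_j(s_{Pa_m(j)},a)$.
4. It outputs $c_{Q',j}+rs'_j$, which equals $h_j(s')$.

The model is therefore exact. The cost bound follows because the leftover graph has $N^2$ edges. ∎

### B.3. Proof of Thm. 2

**Part (i).** Fix a Borel set $E$ of edges with finite components and $P(E)>\alpha-\varepsilon/2$. Isolated states count as components.

*Step 1: countably many types of components.* Restrict each $F_a$ to those rational open balls in $O_a$ on which it is injective. Let $\mathcal W$ consist of the identity and all finite compositions of these restrictions and their inverses. This is a countable family of smooth embeddings with open domains. If $x$ and $t$ lie in the same component, then $t=w(x)$ for some $w\in\mathcal W$.

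Call the lexicographically least point of a component its *root*. For a root $x$, take the first tuple $(w_1,\dots,w_n)$, in a fixed enumeration of tuples from $\mathcal W$, such that $w_1(x),\dots,w_n(x)$ lists the component without repetition. The *type* of $x$ is this tuple together with the set of triples $(i,a,i')$ such that
$$
(w_i(x),a)\in E\quad\text{and}\quad F_a(w_i(x))=w_{i'}(x).
$$

There are countably many types $\tau$. The set $Z_\tau$ of roots of type $\tau$ is Borel, since all its defining conditions quantify only over $\mathcal W$ and $\mathcal A$. Write $w^\tau_i$ for the maps in type $\tau$. The sets $w^\tau_i(Z_\tau)$, over all $\tau$ and $i$, partition $\mathbb R^N$. Consequently, the measures
$$
\nu_\tau(B)=\sum_i\mu\big(w^\tau_i(B\cap Z_\tau)\big)
$$
are absolutely continuous, and their total masses sum to one.

*Step 2: disjoint discs.* Choose finitely many types and compact sets $C_\tau\subseteq Z_\tau$ with $\sum_\tau\nu_\tau(C_\tau)>1-\varepsilon/4$. The compact sets $w^\tau_i(C_\tau)$ are pairwise disjoint. So each $C_\tau$ has an open neighborhood $U_\tau$, contained in the domains of all the $w^\tau_i$, such that the sets $w^\tau_i(U_\tau)$ are pairwise disjoint.

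By Vitali's covering theorem, we can choose for each $\tau$ finitely many disjoint closed balls $B\subset U_\tau$ with two properties:

- The parts of the $C_\tau$ that they leave uncovered have total $\nu_\tau$-measure less than $\varepsilon/4$.
- The map $\tilde g$ varies by at most $\varepsilon/3$ on each $w^\tau_i(B)$.

The sets $\Delta_{\tau,B,i}=w^\tau_i(B)$ are pairwise disjoint discs. Put
$$
V=\bigcup_{\tau,B,i}w^\tau_i(B\cap C_\tau).
$$
Then $\mu(V)>1-\varepsilon/2$, and $V$ is a union of components of $E$.

*Step 3: the model.* Apply Lemma 1 to these discs, with charts $\chi=(w^\tau_i)^{-1}$, with $y$ a value of $\tilde g$ on the disc, and with $\eta=\varepsilon/3$. The resulting $h$ is $\varepsilon$-close to $g$.

Let $\mathcal E_1=\{(s,a)\in E:s\in V\}$, so that $P(\mathcal E_1)\ge\alpha-\varepsilon$. Let $\mathcal E_2$ be the leftover subgroup.

For $(s,a)\in\mathcal E_1$, write $s=w^\tau_i(x)$ with $x\in B\cap C_\tau$. Then $s'=w^\tau_{i'}(x)$, where $i'$ is determined by $(\tau,i,a)$. Let $(c,R)$ and $(c',R')$ be the data of Lemma 1 for the discs $\Delta_{\tau,B,i}$ and $\Delta_{\tau,B,i'}$. We have $h(s)=c+rRx$ and $h(s')=c'+rR'x$. Hence
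$$
h_j(s')=c'_j+R'_{jj}R_{jj}\big(h_j(s)-c_j\big).
$$

By Lemma 1(c), $h_j(s)$ determines $(\tau,B,i)$. Together with $a$, it therefore determines all the constants in this formula. So $h_j(s')$ is a function of $(h_j(s),a)$. For each $a$, this function is affine on each of finitely many disjoint compact intervals. Linear interpolation extends it to a continuous piecewise affine function. This proves (i).

**Part (ii).** Let $E$ be the union of the subgroups in question. Up to a null set, split $E$ into finitely many sets on which the action, the code, and the affine piece of every predictor are fixed. On each such set, $h(s')=\Lambda(h(s))$ for an affine map $\Lambda$ whose matrix has at most one nonzero entry in each row.

Discard the sets of probability zero. On each remaining set, $\Lambda$ agrees with the local diffeomorphism $h\circ F_a\circ h^{-1}$ on a set of positive Lebesgue measure. Its image therefore has positive measure, so $\Lambda$ is invertible. Thus $\Lambda$ is a coordinate permutation composed with invertible affine maps of the individual coordinates.

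Let $\Gamma$ be the group generated by these maps. Its elements with trivial permutation form a subgroup of finite index. That subgroup lies in a product of $N$ affine groups of the line, so it is solvable. Hence $\Gamma$ is countable and amenable.

The group $h^{-1}\Gamma h$ acts by diffeomorphisms, and for almost every transition in $E$ the states $s$ and $s'$ lie in the same orbit. Fact 2 and Lemma 2 give $P(E)\le\alpha$. ∎

### B.4. Proof of Cor. 1

Consider an exact model, and fix $a$, $z$, $j$ and $i\notin\widehat{Pa}_z(j)$. Let $D$ be the image under $h$ of the set of states $s\in O_a$ for which $(s,a)\in\mathcal E_z$ and the prediction is correct.

The smooth function $h_j\circ F_a\circ h^{-1}$ is constant on the intersection of $D$ with each line in direction $i$. By Fubini's theorem, almost every point of $D$ is non-isolated in that intersection. The $i$-th partial derivative vanishes at such a point. Since $\mu$ has a density, the graph in use almost surely contains the support of
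$$
Dh(s')\,\partial_sF(s,a)\,Dh(s)^{-1}.
$$

(i) For a disentangled encoder, $Dh$ has exactly one nonzero entry in each row and column. The displayed matrix then has as many nonzero entries as $\partial_sF$.

(ii) The model of Thm. 2(i) has $N$ edges on its first subgroup and $N^2$ on its second.

(iii) The displayed matrix is invertible, so almost surely every variable has a parent. A subgroup of positive probability therefore has at least $N$ edges, and at least $N+1$ if it is not interaction-free. Apply Thm. 2(ii). ∎

### B.5. Proof of Prop. 1

(i) Given a Borel guess $\pi(s)$ of the action, put $\Phi(s)=F_{\pi(s)}(s)$ if $s\in O_{\pi(s)}$, and $\Phi(s)=s$ otherwise. Local diffeomorphisms have countable fibers, so $\Phi$ is countable-to-one. Fact 3 and Lemma 2 give $\alpha\ge P(a=\pi(s))$.

Given instead a Borel guess $(\pi_1(t),\pi_2(t))$ of the transition leading to $t$, put $\Phi(t)=\pi_1(t)$ if the guess is an edge ending at $t$, and $\Phi(t)=t$ otherwise. This map is finite-to-one, and the same argument gives $\alpha\ge p_\leftarrow$.

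(ii) Let $E$ have finite components. After removing a null set of edges, every component is a tree. Root it at its lexicographically least point, and assign each edge to the endpoint farther from the root. Each state receives at most one edge.

An edge assigned to its source is guessed correctly from $s$ by this assignment. An edge assigned to its target is guessed correctly from $s'$. Hence $P(E)\le p_\to+p_\leftarrow$.

(iii) This follows from Fact 2 and Lemma 2. ∎

**The example with small mass.** Extend each $F_a$ by the identity outside the square. A non-identity element of $SL_2(\mathbb Z)$ fixes a null subset of the torus. The orbit graphs in the square are therefore trees outside an invariant null set.

In the assignment from (ii), let $V_1$ and $V_2$ be the disjoint sets of states that receive an outgoing and an incoming edge, respectively. Each $F_a$ is a measure-preserving bijection of the square, so
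$$
P(E)=\frac{\mu(V_1)+\mu(V_2)}{|\mathcal A|}\le\frac1{|\mathcal A|}.
$$
Part (i) gives the matching lower bound.

### B.6. Proof of Thm. 3

**Part (i).** Write $Y=h_j$, and let $\psi$ be the function that decodes the leading bits from $Y$. We write $|\cdot|$ for Lebesgue measure and add modulo $1$. The idea is to group the level sets of $Y$ into cells of equal volume. Exactness forces translates of these cells to overlap heavily, and Young's inequality limits that overlap.

*Step 1: a good set of transitions.* Since $\nabla Y$ never vanishes, $Y(s)$ has a density $\rho$. Let $U$ be its distribution function, so that $u(s)=U(Y(s))$ is uniform on $[0,1]$. By Fubini's theorem, there is a unit vector $e$ with $\partial_eY\ne0$ almost everywhere. Define
$$
\sigma(s)=\rho(Y(s))\,|\partial_eY(s)| ,
$$
which is positive and finite almost everywhere.

Let $\mathcal B$ be the set of transitions for which:

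- the subgroup in use gives $\hat s_j$ no parent other than itself;
- $\psi$ is correct at both $s$ and $s'$;
- $\sigma(s')\le\sigma(s)$.

The states $s$ and $s'$ are independent and uniform, so the last condition fails with probability at most $1/2$. Thus
$$P(\mathcal B)\ge0.9-0.2-0.5=0.2 .$$

*Step 2: cells.* For $q=2^b$, split $[0,1)$ into equal half-open intervals $J_1,\dots,J_q$. Let $i(s)$ be the index with $u(s)\in J_{i(s)}$. Let $\psi_i$ be a most likely value of $\psi(Y(s))$ given $u(s)\in J_i$. Define
$$
C_i=\big\{s:\ u(s)\in J_i,\ (\lfloor2s_l\rfloor)_{l\in T}=\psi_i\big\}.
$$
These sets are disjoint, and $|C_i|\le1/q$.

The finite-valued variable $\psi(Y(s))$ is almost surely a function of $u(s)$. By martingale convergence, almost every $s$ at which $\psi$ is correct lies in $C_{i(s)}$ for all large $q$.

*Step 3: each cell leads to few cells.* Fix an action $a$ for which the model is exact at almost every $s$. Fix a code $z$ with $\widehat{Pa}_z(j)\subseteq\{j\}$, and write $\phi=\phi_{z,j}(\cdot,a)$, viewed as a function of $Y$. Let $M_{z,i}$ be a median of $U(\phi(Y(s)))$ given $u(s)\in J_i$.

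We claim that, for almost every $s$ with $(s,a)\in\mathcal B\cap\mathcal E_z$,
$$
|M_{z,i(s)}-u(s')|\le2/q\qquad\text{for all large }q. \tag{1}
$$

Let $D=\{s:Y(s+a)=\phi(Y(s))\}$. For almost every such $s$, all of the following hold:

- $s$ is a density point of $D$ along the line $s+\mathbb Re$;
- $s$ and $s'$ are interior points of the unit cube, and $\partial_eY(s)\neq0$;
- $y_0=Y(s)$ and $Y(s')$ are Lebesgue points of $\rho$ at which $\rho$ is positive.

Define a smooth function $\tilde\phi$ near $y_0$ by $\tilde\phi(Y(s+te))=Y(s'+te)$ for small $t$. Then
$$
\tilde\phi(y_0)=Y(s'),\qquad \tilde\phi'(y_0)=\frac{\partial_eY(s')}{\partial_eY(s)},
$$
and $\phi=\tilde\phi$ on a set of density one at $y_0$.

Let $I_q=U^{-1}(J_{i(s)})$. This interval has $\rho$-measure $1/q$. Since $U'(y_0)=\rho(y_0)>0$, all its points lie within $(1+o(1))/(q\rho(y_0))$ of $y_0$. Since $y_0$ is a Lebesgue point of $\rho$, the part of $I_q$ where $\phi\neq\tilde\phi$ has $\rho$-measure $o(1/q)$. On the rest of $I_q$,
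$$
|U(\phi(y))-u(s')|\le\Big(\frac{\sigma(s')}{\sigma(s)}+o(1)\Big)\frac1q\le\frac2q .
$$
For large $q$, this holds on more than half of the $\rho$-measure of $I_q$, which proves (1).

By (1), the index $i(s')$ eventually lies among five values determined by $(i(s),z,a)$. So for each $q$ there is a set $\mathcal L_q(a)$ of at most $5Kq$ index pairs with the following property. For almost every $s$ with $(s,a)\in\mathcal B$ and all large $q$, we have $s\in C_i$ and $s+a\in C_{i'}$ for some $(i,i')\in\mathcal L_q(a)$.

*Step 4: lower bound on overlaps.* Put $\beta(a)=|\{s:(s,a)\in\mathcal B\}|$. Fatou's lemma gives
$$
\liminf_q\sum_{(i,i')\in\mathcal L_q(a)}|(C_i+a)\cap C_{i'}|\ \ge\ \beta(a).
$$
By the Cauchy–Schwarz inequality,
$$
\liminf_q\ q\sum_{i,i'}|(C_i+a)\cap C_{i'}|^2\ \ge\ \frac{\beta(a)^2}{5K}.
$$
Now $|(C_i+a)\cap C_{i'}|=(\mathbf 1_{-C_i}*\mathbf 1_{C_{i'}})(a)$. Integrate over $a$, and use Fatou's lemma and Jensen's inequality, to obtain
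$$
\liminf_q\ q\sum_{i,i'}\|\mathbf 1_{-C_i}*\mathbf 1_{C_{i'}}\|_2^2\ \ge\ \frac{P(\mathcal B)^2}{5K}\ \ge\ \frac1{125K}. \tag{2}
$$

*Step 5: upper bound on overlaps.* In each coordinate of $T$, every $C_i$ lies in a half-open interval of length $1/2$. Differences of points of $C_{i'}$ and $C_i$ therefore lie in an open interval of length one in these coordinates, and do not wrap onto each other. Each norm in (2) can thus be computed on $\mathbb R^d\times(\mathbb R/\mathbb Z)^{N-d}$. By Fact 4,
$$
\|\mathbf 1_{-C_i}*\mathbf 1_{C_{i'}}\|_2^2\le\theta^d|C_i|^{3/2}|C_{i'}|^{3/2}\le\theta^dq^{-3}.
$$
There are $q^2$ pairs, so the left side of (2) is at most $\theta^d$. Hence $K\ge\theta^{-d}/125$.

**Part (ii).** Choose $b\ge1$ with $2^{-b}\le\varepsilon$. Split the unit cube into boxes $Q$ of side $2^{-b}$ in the coordinates of $T$ and side one in the others. Choose a disc inside each box, so large that both $s$ and $s'$ lie in discs with probability at least $1-\varepsilon$. Apply Lemma 1 with identity charts.

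On this event, each $\hat s_j$ reveals both $Q$ and $s_j$. It therefore determines $s_T$ to within $\varepsilon$, and its leading bits.

Given $Q$ and $a$, each coordinate $s'_l$ with $l\in T$ lies in one of at most two consecutive grid intervals modulo $1$. Let the code record which one, using $2^d$ values in total. The predictor for variable $j$ then knows the next box $Q'$ and the value $s'_j=s_j+a_j\bmod1$. It outputs $c_{Q',j}+rs'_j=h_j(s')$. One further code covers the leftover transitions. ∎
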